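# Hypothesis Transfer in Bandits: The Minimax Regret of Every Library of Source Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits that are given a library $\Theta$ of candidate models, such as a set of pretrained sources, their convex hull, or their fine-tuned versions. We determine the minimax regret of *every* library against adaptively chosen arm sets in the unit ball, up to factors logarithmic in the horizon $n$ and an additive $\sqrt n$. If $w(k,h)$ is the error of approximating $\Theta$ by $2^h$ translates of one $k$-dimensional subspace, the rate is
$$\max_{k,h\ge0}\ \min\Big\{n\,w(k,h),\ \sqrt{(k+1)(h+1)\,n}\Big\}.$$
No hidden factor depends on the dimension or on the size of the library. The rate is attained by a multi-level weighting scheme. If the target lies at an unknown distance $U$ from the library, the same scheme pays only an extra $O(nU\log n)$. As an application, we obtain the optimal rates for selecting among, and for convexly combining, any given set of sources. These rates hold for fixed arm sets as well.

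**Keywords:** Multi-Armed Bandits · Linear Reward Models · Transfer Learning · Aggregation · Minimax Regret

## 1 Introduction

In a linear contextual bandit, a learner repeatedly chooses an arm described by a vector in $\mathbb R^d$ and observes a noisy linear reward. Without prior knowledge, the optimal regret over $n$ rounds is of order $d\sqrt n$, and LinUCB attains it up to logarithms [1, 20]. A recommender system, however, rarely starts from nothing. It usually holds models trained on earlier users or markets, even when the underlying data cannot be kept.

Bilaj, Dhouib and Maghsudi [4] formalized this situation as hypothesis transfer in bandits. Their algorithm plays a convex combination of source models and a LinUCB estimate. Its guarantees involve the distances from the target to individual sources, so they give no credit to a combination that is accurate while each of its components is not. The authors ask whether rules that exploit the span of several sources can transfer more efficiently. Behind this lies a basic question: *given a collection of models and a way of combining them, how small can the regret be?*

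In supervised learning, such questions are answered by metric entropy [24, 31]. For bandits, the general upper bounds multiply a dimension by an entropy [2, 10, 26], and the general lower bounds can be polynomially smaller [7, 11, 12]. Matching bounds are known for special families, such as balls and sparse vectors.

In this work, we answer the question for every library. Our contributions are as follows.

- We define a geometric quantity $\Psi_n(\Theta)$ and give an algorithm with regret $\tilde O(\Psi_n(\Theta)+nU)$, where the distance $U$ from the target to the library is unknown (Theorem 1).
- We prove a matching lower bound for each individual library, with no convexity, symmetry or product structure assumed (Theorem 2).
- We derive explicit rates for selection and convex aggregation of any $M$ sources (Theorem 3). For orthonormal sources, convex aggregation costs $M^{1/4}n^{3/4}$ when $M\le n\le M^3$, between the $\sqrt{Mn}$ of selection and the $M\sqrt n$ of learning in their span.

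Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the algorithm and the characterization. Section 5 treats finitely many sources, and Section 6 gives examples.

## 2 Related Work

Three lines of research bear on our result.

**Transfer for bandits.** Azar et al. [3] transfer from a finite set of multi-armed models. Moradipari et al. [22] assume that the parameter belongs to a union of balls with known radii, and Cutkosky et al. [8] use hints about the best arm on the unit ball. Recent offline-to-online methods [6, 14] use source data rather than source models. These works and [4] analyze particular forms of prior knowledge. We allow an arbitrary set of models and prove optimality for that very set.

**Hypothesis transfer and aggregation.** Kuzborskij and Orabona [16] analyze regularization towards a combination of sources. Tsybakov [29] determined the optimal rates of selection, convex and linear aggregation in regression, in the worst case over the sources. Theorem 3 is a bandit counterpart that holds for each set of sources separately. Its upper bound uses Maurey's sampling argument [25], and its lower bound adapts the block construction for sparse bandits [20, Ch. 24]. Our widths interpolate between Kolmogorov widths and entropy numbers. They differ from Temlyakov's nonlinear widths [28] in that all the approximating subspaces are parallel.

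**Structured bandits.** The eluder dimension [26] and the decision-estimation coefficient [7, 11, 12] apply to general classes. Their upper bounds carry an additional estimation factor, which here can be as large as $\sqrt d$. General misspecification results [10] pay $nU\sqrt d$. To our knowledge, no characterization up to $\log n$ factors was known for arbitrary sets of linear models.

Our upper bound builds on the information ratio [27], its quantized and chained versions [9, 13], and its contextual version [23]. We convert it into a frequentist algorithm by the saddle-point method of Xu and Zeevi [30], which is related to exploration by optimization [19]. The new step is to chain over approximations that have the *same* accuracy but trade dimension against entropy. In the lower bound, steering a posterior through its covariance is inspired by stochastic localization [15]. That adaptive covariates can make regression harder was shown by Lattimore [18].

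## 3 Problem Formulation

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$, and let $\theta^*\in\mathbb B$ be unknown. In round $t=1,\dots,n$, the learner receives a finite nonempty arm set $\mathcal A_t\subset\mathbb B$, chooses $x_t\in\mathcal A_t$, and observes
$$y_t=\langle x_t,\theta^*\rangle+\xi_t,$$
where $\xi_t$ is conditionally centered and 1-subgaussian. As in the analysis of LinUCB [1], the arm sets may have any size and may depend on the past and on $\theta^*$. The regret is
$$R(n)=\sum_{t=1}^n\Delta_t(x_t,\theta^*),\qquad \Delta_t(x,\theta)=\max_{x'\in\mathcal A_t}\langle x'-x,\theta\rangle .$$

A *library* is a known nonempty compact set $\Theta\subset\mathbb B$. Its minimax regret $R_n^*(\Theta)$ is the infimum over learners of the supremum of $\mathbb E R(n)$ over $\theta^*\in\Theta$, arm sets and noise.

For integers $k,h\ge0$, define the *mixed width*
$$w(k,h)=w_\Theta(k,h)=\min_{\dim W\le k,\ |F|\le 2^h}\ \max_{\theta\in\Theta}\ \operatorname{dist}(\theta,F+W),\tag{1}$$
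where $W$ is a linear subspace and $F\subset\mathbb R^d$ is finite. It is the error made by selecting one of $2^h$ models and then fine-tuning it in $k$ shared directions. The minimum exists because the points of $F$ may be taken in $\mathbb B$. The width is at most 1 and is nonincreasing in both arguments.

The complexity of the library is
$$\Psi_n(\Theta)=\max_{k,h\ge0}\ \min\Big\{n\,w(k,h),\ \sqrt{(k+1)(h+1)\,n}\Big\}.\tag{2}$$
We have $\Psi_n\le n$. The maximum is attained with $k,h\le n$, since lowering an index to $n$ cannot decrease the minimum.

Throughout, $n\ge2$ and $L=\lceil\log_2(2n)\rceil$. The letters $c,C$ denote positive absolute constants. We write $P_W$ and $P_W^\perp$ for the orthogonal projections onto $W$ and $W^\perp$.

## 4 Weighted Linear Bandits over a Library

The algorithm describes the library at several levels. Put $\Psi=\Psi_n(\Theta)$ and $\chi=\Psi^2/n$. Let $J$ be the least nonnegative integer with $2^J>\chi$, so that $J\le L$.

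For $0\le j\le J$, the pair $k=\lfloor\chi2^{-j}\rfloor$, $h=2^j-1$ satisfies $(k+1)(h+1)>\chi$. By (2), its width is at most $\Psi/n$. Hence there are subspaces $W_j$ and finite sets $F_j$ with
$$\dim W_j\le\chi2^{-j},\qquad \log_2|F_j|\le2^j-1,\qquad \max_{\theta\in\Theta}\operatorname{dist}(\theta,F_j+W_j)\le\Psi/n.\tag{3}$$
In particular, $|F_0|=1$ and $W_J=\{0\}$.

The level-$j$ *label* $z_j(\theta)$ is a point $f\in F_j$ minimizing $\operatorname{dist}(\theta,f+W_j)$, with ties broken in a fixed way. We set
$$e(\theta)=\max_{0\le j\le J}\operatorname{dist}(\theta,F_j+W_j).$$
This function is 1-Lipschitz and is at most $\Psi/n$ on $\Theta$.

### 4.1 Weighting Update Strategy

Let $\mathcal G\subset\mathbb B$ be a finite $1/n$-net of $\mathbb B$. For each level $1\le j\le J$, we keep a probability vector $\alpha_{j,t}$ on the labels $z_j(\mathcal G)$. The parameters are
$$B=1+\sqrt{2\log n},\qquad \Gamma=4B\sqrt L\,\Psi,\qquad \gamma_j=2^{-j}\Gamma,\qquad \kappa=8J+2 .$$

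Given a distribution $p$ on $\mathcal A_t$ and a distribution $\nu$ on $\mathcal G$, consider the following auxiliary experiment. Draw $x\sim p$ and $\theta\sim\nu$ independently, and then draw a sign $\sigma\in\{-1,1\}$ with mean $\langle x,\theta\rangle/B$. Let $\nu_j(\cdot\mid x,\sigma)$ be the posterior law of $z_j(\theta)$. Define
$$G_t(p,\nu)=\mathbb E\Big[\Delta_t(x,\theta)-\kappa\,e(\theta)-\sum_{j=1}^J\gamma_j\,\mathrm{KL}\big(\nu_j(\cdot\mid x,\sigma)\,\big\|\,\alpha_{j,t}\big)\Big].\tag{4}$$
As in the softmax rule of [4], a KL term ties the new weights to the old ones. Here each level has its own weights and its own regularization strength.

**Algorithm 1 (Multi-level weighting).** Initialize each $\alpha_{j,1}$ uniformly. For $t=1,\dots,n$:

1. Observe $\mathcal A_t$ and find a saddle point $(p_t,\nu_t)$ of $\min_p\max_\nu G_t(p,\nu)$.
2. Play $x_t\sim p_t$ and observe $y_t$.
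3. Clip $y_t$ to $[-B,B]$, divide by $B$, and draw a sign $\sigma_t$ with this mean.
4. For every $j$, set $\alpha_{j,t+1}=(\nu_t)_j(\cdot\mid x_t,\sigma_t)$.

### 4.2 Analysis

We begin with an oracle inequality. The proofs are in the appendix.

**Theorem 1.** *For every library $\Theta$ and every $\theta^*\in\mathbb B$, Algorithm 1 satisfies*
$$\mathbb E R(n)\le CL^2\,\Psi_n(\Theta)+CL\,(nU+1),\qquad U=\operatorname{dist}(\theta^*,\Theta).$$

The algorithm does not know $U$, and the dimension does not appear in the bound. Passing from level $j-1$ to level $j$ requires about $2^j$ bits of information. It changes the prediction only within about $\chi2^{-j}$ dimensions, up to the approximation error. Every level therefore costs about $\sqrt{\chi n}=\Psi$, and the largest dimension is never multiplied by the largest entropy.

The next theorem shows that no library allows a substantially better bound.

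**Theorem 2.** *For every library $\Theta$,*
$$R_n^*(\Theta)\ge c\,L^{-5/2}\,\Psi_n(\Theta)-\sqrt n .$$
*This holds with standard Gaussian noise and with arm sets that depend only on past arms and rewards.*

Write $\simeq$ for equality up to factors polylogarithmic in $n$. The two theorems give
$$\sqrt n+R_n^*(\Theta)\ \simeq\ \sqrt n+\Psi_n(\Theta)\qquad\text{for every library }\Theta.\tag{5}$$
Some additive term is necessary. The library $\{ue_1:1/2\le u\le1\}$ has $\Psi_n\ge\min\{n/4,\sqrt n\}$, but all its members rank the arms identically, so its minimax regret is zero.

The proof of Theorem 2 extracts from $\Theta$ several finite sublibraries, each attached to its own subspace. No appreciable fraction of a sublibrary can be flattened into half of that subspace's dimension. The adversary then offers only arms orthogonal to the posterior mean of *every* sublibrary and to the directions of large posterior variance. The learner earns exactly zero in expectation and learns almost nothing about which sublibrary contains the target. It therefore cannot concentrate its exploration.

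## 5 Aggregation of Multiple Sources

Let $\mathcal S=\{\theta_{S,1},\dots,\theta_{S,M}\}\subset\mathbb B$, with $M\ge2$. Write $\rho_k=w_{\mathcal S}(k,0)$ for the largest distance from a source to the best affine subspace of dimension at most $k$. Define
$$\Phi_{\rm sel}=\max_{k\ge1}\min\big\{n\rho_{k-1},\ \sqrt{kn}\big\},$$
$$\Phi_{\rm conv}=\max_{k\ge1}\min\big\{n\rho_{k-1},\ n^{3/4}k^{1/4}\rho_{k-1}^{1/2},\ k\sqrt n\big\}.$$

**Theorem 3.** *For $(\Theta,\Phi)=(\mathcal S,\Phi_{\rm sel})$ and for $(\Theta,\Phi)=(\operatorname{conv}\mathcal S,\Phi_{\rm conv})$, Algorithm 1 satisfies*
$$\mathbb E R(n)\le CL^2\sqrt{\log(nM)}\,(\Phi+1)+CL\,n\operatorname{dist}(\theta^*,\Theta).$$
*Conversely, $R_n^*(\Theta)\ge c\,\Phi-\sqrt n$, even if the same arm set is offered in every round.*

This settles, up to logarithms, how well convex combinations of given sources can perform. The answer depends on the sources only through the sequence $(\rho_k)$.

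### 5.1 Inexact Sources and Merged Libraries

Let $\Theta_U=\{\theta\in\mathbb B:\operatorname{dist}(\theta,\Theta)\le U\}$.

**Theorem 4.** *(a) For every library $\Theta$ and every $U\in[0,1]$,*
$$\sqrt n+R_n^*(\Theta_U)\ \simeq\ \sqrt n+\Psi_n(\Theta)+\min\{nU,\ d\sqrt n\}.$$
*(b) If $\Theta_1$, $\Theta_2$ and $\Theta_1+\Theta_2$ are libraries, then $\Psi_n(\Theta_1+\Theta_2)\le2\Psi_n(\Theta_1)+2\Psi_n(\Theta_2)$.*

Part (a) shows that the term $nU$ in Theorem 1 is optimal up to logarithms until it reaches the cost of learning from scratch. By (5), part (b) says that learning a sum of two models costs essentially the sum of the two regrets. This holds although the learner observes only the sum of their rewards and the arms may confound them.

## 6 Examples

This section suppresses all logarithmic factors. The calculations are in Appendix E.

**Orthonormal sources.** For $n\ge M$, the minimax rates are as follows.

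| Target | Regret |
|---|---|
| One of the sources | $\sqrt{Mn}$ |
| A convex combination | $\min\{M^{1/4}n^{3/4},\ M\sqrt n\}$ |
| Any vector in the unit ball of their span | $\min\{n,\ M\sqrt n\}$ |

**Correlated sources.** Suppose that $\rho_{k-1}\asymp k^{-a}$ for $k\le n$. Selection costs $n^{1/2+1/(2+4a)}$. For $a\le1/2$, convex aggregation has the same rate, so mixing the sources is free. For $a>1/2$, it costs the larger amount $n^{1/2+1/(3+2a)}$.

**Shared fine-tuning directions.** Select one of $M$ orthogonal sources of norm $1/2$, and add a correction of norm at most $1/2$ from a common $D$-dimensional subspace. For $n\ge M+D^2$, the rate is $\sqrt{Mn}+D\sqrt n$. A bound of the form dimension times entropy gives $\sqrt{(M+D)Dn}$, which is too large by a factor $\sqrt D$ when $M=D^2$.

**Separate fine-tuning directions.** Let $\Theta$ be the union of the unit balls of $M$ orthogonal $D$-dimensional subspaces. For $n\ge MD^2$, the rate is $D\sqrt{Mn}$. The costs of selecting and of fine-tuning now multiply. This is why (1) must use one subspace for all of its centers.

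**Low-rank models.** Let $\Theta$ consist of the $m\times m$ matrices of rank at most $q$ in the Frobenius unit ball. For $n\ge m^3q$, the rate is $\sqrt{m^3qn}$. Thus the rate obtained in [17, 21] cannot be improved for adaptive arm sets in that ball.

## 7 Discussion and Outlook

We have shown that one two-parameter family of widths determines the value of any library of source models. Selection, convex aggregation and fine-tuning are instances of the same formula, and one weighting scheme is near-optimal for all of them.

The results have three limitations.

1. Algorithm 1 optimizes over a net and is not computationally efficient in general. If the target is known to be one of $M$ sources, the proof permits $\mathcal G=\mathcal S$. Each round is then a convex-concave problem in $M+|\mathcal A_t|$ variables.
2. Theorem 2 uses adaptive arm sets. Theorem 3 removes this need for selection and convex aggregation, up to logarithms in $n$ and $M$. We do not characterize general libraries under fixed arm sets.
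3. When $U$ is unknown and large, Theorem 1 does not fall back to the LinUCB rate. Theorem 4(a) obtains that fallback from a known bound on $U$.

Efficient implementations and non-Euclidean constraints on the arms are natural next steps.

## A Proof of Theorem 1

We use three lemmas. The first extends the rank argument of [27] to vectors that are only close to a subspace.

**Lemma 1.** *Let $X,Y$ be random vectors on a finite probability space, with $\|X\|\le1$ and $\|Y\|\le2$. Let $X'$ have the law of $X$ and be independent of $Y$. For every subspace $W$ of dimension at most $k$,*
$$\mathbb E\langle X,Y\rangle\le\sqrt{2Lk\,\mathbb E\langle X',Y\rangle^2}+2\,\mathbb E\|P_W^\perp Y\|+\frac1n .$$

*Proof.* Let $\nu_a$ be the probability of outcome $a$, and put $T_{ab}=\sqrt{\nu_a\nu_b}\,\langle X_a,Y_b\rangle$. Then
$$\operatorname{tr}T=\mathbb E\langle X,Y\rangle,\qquad \|T\|_F^2=\mathbb E\langle X',Y\rangle^2.$$
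Partition the outcomes into the sets $\Omega_\ell=\{2^{-\ell}<\|P_W^\perp Y\|\le2^{1-\ell}\}$ for $0\le\ell<L$, and $\Omega_L=\{\|P_W^\perp Y\|\le2^{1-L}\}$. Let $T_\ell$ be the diagonal block of $T$ indexed by $\Omega_\ell$.

Splitting $Y=P_WY+P_W^\perp Y$ gives $T_\ell=T'_\ell+A_1A_2^\top$, where $T'_\ell$ has rank at most $k$. The rows of $A_1$ and $A_2$ are $\sqrt{\nu_a}X_a^\top$ and $\sqrt{\nu_a}(P_W^\perp Y_a)^\top$, for $a\in\Omega_\ell$. Let $\Pi$ project onto the column space of $T'_\ell$. By Cauchy–Schwarz,
$$\operatorname{tr}T_\ell=\operatorname{tr}(\Pi T_\ell)+\operatorname{tr}\big((I-\Pi)A_1A_2^\top\big)\le\sqrt k\,\|T_\ell\|_F+2^{1-\ell}\,\mathbb P(\Omega_\ell).$$
Sum over the $L+1\le2L$ blocks. The first terms total at most $\sqrt{2Lk}\,\|T\|_F$. The second terms total at most $2\mathbb E\|P_W^\perp Y\|+2^{1-L}$, and $2^{1-L}\le1/n$. ∎

**Lemma 2.** *For every $\nu$ there is a $p$ with $G_t(p,\nu)\le J(\Gamma+1)/n$.*

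*Proof.* Let $X$ be an optimal arm for $\theta\sim\nu$, and let $p$ be its law. Put $m_j=\mathbb E[\theta\mid z_j(\theta)]$ and $\bar e=\mathbb E\,e(\theta)$. Since $|F_0|=1$, we have $m_0=\mathbb E\theta$. Therefore
$$\mathbb E\Delta_t(x,\theta)=\mathbb E\langle X,\theta-m_0\rangle=\sum_{j=1}^J\mathbb E\langle X,m_j-m_{j-1}\rangle+\mathbb E\langle X,\theta-m_J\rangle .$$

The vector $\zeta_j=P_{W_j}^\perp(\theta-z_j(\theta))$ has norm at most $e(\theta)$, and $P_{W_j}^\perp(\theta-m_j)=\zeta_j-\mathbb E[\zeta_j\mid z_j]$. Hence $\mathbb E\|P_{W_j}^\perp(\theta-m_j)\|\le2\bar e$. Since $W_J=\{0\}$, the last term in the display is at most $2\bar e$. Moreover, the expected distance from $m_j-m_{j-1}$ to $W_{j-1}+W_j$ is at most $4\bar e$, and this subspace has dimension at most $3\chi2^{-j}$.

Let $v_j=\mathbb E\langle x,m_j-m_0\rangle^2$, so that $v_0=0$. Lemma 1 and the triangle inequality in $L^2$ give
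$$\mathbb E\Delta_t(x,\theta)-\kappa\bar e-\frac Jn\le\sum_{j=1}^J\sqrt{6L\chi2^{-j}}\big(\sqrt{v_j}+\sqrt{v_{j-1}}\big)\le2\sum_{j=1}^J\sqrt{6L\chi2^{-j}v_j}.$$

Let $I_j=I(z_j;\sigma\mid x)$ be the conditional mutual information. We have $\mathbb E[\sigma\mid x,z_j]-\mathbb E[\sigma\mid x]=\langle x,m_j-m_0\rangle/B$, so Pinsker's inequality gives $v_j\le2B^2I_j$. Since $\Gamma^2/n=16B^2L\chi$, the right-hand side above is at most
$$2\sum_{j=1}^J\sqrt{\gamma_jI_j\,\Gamma/n}\le\sum_{j=1}^J\gamma_jI_j+\frac{J\Gamma}n .$$
Finally, the expectation of the $j$-th divergence in (4) equals $I_j$ plus the divergence of the law of $z_j$ from $\alpha_{j,t}$. It is thus at least $I_j$. ∎

The third lemma follows the method of [30].

**Lemma 3.** *Suppose all entries of the weights $\alpha_{j,t}$ are positive. Then $G_t$ has a saddle point, the updated weights are positive, and every $\theta\in\mathcal G$ satisfies*
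$$\mathbb E\Big[\Delta_t(x,\theta)-\kappa e(\theta)-\sum_{j=1}^J\gamma_j\log\frac{(\nu_t)_j(z_j(\theta)\mid x,\sigma)}{\alpha_{j,t}(z_j(\theta))}\Big]\le\frac{J(\Gamma+1)}n,\tag{6}$$
*where $x\sim p_t$ and $\sigma$ has mean $\langle x,\theta\rangle/B$.*

*Proof.* The function $G_t$ is bilinear in $(p,\nu)$, apart from the term $\sum_j\gamma_jH(z_j\mid x,\sigma)$. Conditional entropy is concave in the joint law. Hence $G_t$ is continuous, linear in $p$ and concave in $\nu$, and a saddle point exists. The set of saddle points has closed graph in the arms and weights, so one can be selected measurably. By Lemma 2, its value is at most $J(\Gamma+1)/n$.

Write $H(z_j\mid x,\sigma)=H(z_j,\sigma\mid x)-H(\sigma\mid x)$. Since $B\ge2$, both signs always have conditional probability at least $1/4$, so the last entropy is smooth in $\nu$.

Suppose that a label $z_j(\theta)$ had zero mass under $\nu_t$. Moving $\nu_t$ towards the point mass $\delta_\theta$ would increase $H(z_j,\sigma\mid x)$ with slope $+\infty$, while no other term has slope $-\infty$. This contradicts the optimality of $\nu_t$. So all labels have positive mass, the posteriors are positive, and $G_t(p_t,\cdot)$ is differentiable at $\nu_t$.

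For fixed $x$, the derivative of $H(z\mid\sigma)$ with respect to $\mathbb P(z,\sigma)$ is $-\log\mathbb P(z\mid\sigma)$. Consequently, the derivative of $G_t(p_t,\cdot)$ in the direction $\delta_\theta-\nu_t$ equals the left-hand side of (6) minus $G_t(p_t,\nu_t)$. This derivative is nonpositive. ∎

*Proof of Theorem 1.* Choose $\theta^\circ\in\mathcal G$ within $1/n$ of $\theta^*$, and define
$$\Lambda_t=-\sum_{j=1}^J\gamma_j\log\alpha_{j,t}(z_j(\theta^\circ))\ge0 .$$
By (3), $\Lambda_1\le J\Gamma$. We apply (6) to $\theta^\circ$ and account for the actual law of $\sigma_t$.

Clipping changes the conditional mean of $y_t$ by at most $\int_{B-1}^\infty2e^{-u^2/2}\,du\le2/n$. Replacing $\theta^*$ by $\theta^\circ$ changes it by at most $1/n$. So the actual probability of $\sigma_t=1$ differs from the one in (6) by at most $3/(2nB)\le3/(4n)$.

A posterior label probability is within a factor 3 of its value under $\nu_t$. The two possible values of $\Lambda_{t+1}$, given $x_t$, therefore differ by at most $2\Gamma\log3$. The resulting error in expectation is at most $2\Gamma/n$.

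We also have $\Delta_t(x,\theta^*)\le\Delta_t(x,\theta^\circ)+2/n$ and $n\,e(\theta^\circ)\le\Psi+nU+1$. Conditionally on the past and on $\mathcal A_t$, it follows that
$$\mathbb E_t\big[\Delta_t(x_t,\theta^*)+\Lambda_{t+1}\big]\le\Lambda_t+\frac{J(\Gamma+1)+2\Gamma+2+\kappa(\Psi+nU+1)}n .$$
Summing over $t$ gives
$$\mathbb E R(n)\le(2J+2)\Gamma+J+2+\kappa(\Psi+nU+1).$$
The theorem follows from $J\le L$ and $\Gamma\le CL\Psi$. ∎

## B Proof of Theorem 2

Throughout this appendix the noise is standard Gaussian. We bound the regret averaged over a prior, so we may condition on the learner's random seed and assume that the learner is deterministic.

The first lemma exchanges dimensions for bits.

**Lemma 4.** $w(0,h+2Lk)\le w(k,h)+1/n$.

*Proof.* Take an optimal pair $(W,F)$ with $F\subset W^\perp$. Replace $F$ by its sum with a $1/n$-net of $W\cap\mathbb B$. Such a net exists with at most $(3n)^k\le2^{2Lk}$ points. ∎

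The second lemma handles small $h$. It will also give the lower bounds of Theorem 3.

**Lemma 5.** *Let $\mathcal S\subset\mathbb B$ be compact, let $s\ge1$ and $k\ge8s$ be integers, and put $\rho=w_{\mathcal S}(k-1,0)$. There is a fixed arm set on which every learner has*
$$\mathbb E R(n)\ge\tfrac1{16}\min\big\{n\rho/\sqrt s,\ \sqrt{skn}\big\}$$
*for some $\theta^*$ that is an average of $s$ elements of $\mathcal S$.*

*Proof.* Assume $\rho>0$. Choose $\theta_1,\dots,\theta_k\in\mathcal S$ spanning a parallelepiped of maximal volume. This volume is positive. By maximality, each $\theta_i$ is at distance at least $\rho$ from the span of the others. Hence there are $u_1,\dots,u_k\in\mathbb B$ with $\langle u_i,\theta_l\rangle=\rho\,\mathbf 1\{i=l\}$.

Form $s$ disjoint blocks of $m=\lfloor k/s\rfloor\ge8$ indices, and let $\bar u_b$ be the mean of the $u_i$ in block $b$. For a selection $\mathbf i=(i_1,\dots,i_s)$ of one index per block, put
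$$\theta_{\mathbf i}=\frac1s\sum_b\theta_{i_b},\qquad v_{\mathbf i}=\sum_b(u_{i_b}-\bar u_b).$$
Let $\delta=\min\{\rho/(2s^{3/2}),\ \tfrac14\sqrt{m/n}\}$. The arms are $0$ and the vectors $(s\delta/\rho)v_{\mathbf i}$ with $\|v_{\mathbf i}\|^2\le4s$. They lie in $\mathbb B$. Under $\theta_{\mathbf i}$, arm $\mathbf i'$ has mean reward
$$\delta\sum_b\big(\mathbf 1\{i'_b=i_b\}-1/m\big).\tag{7}$$

Draw $\mathbf i$ uniformly. Since $\mathbb E\|v_{\mathbf i}\|^2\le s$, its own arm is available with probability at least $3/4$. The expected optimal reward is thus at least $\frac34\cdot\frac78\,s\delta$.

Fix a block $b$ and condition on the indices of the other blocks. Let $\mathbb Q$ be the law of the history when the $b$-th summand is removed from (7). Averaged over $i_b$, the divergence $\mathrm{KL}(\mathbb Q\|\mathbb P_{i_b})$ is at most $n\delta^2/(2m)\le1/32$. By Pinsker's and Jensen's inequalities, the learner matches $i_b$ in any given round with probability at most $1/m+1/8\le1/4$.

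The learner's expected reward per round is therefore at most $s\delta/4$, and its regret is at least $\frac{13}{32}ns\delta$. Using $m\ge k/(2s)$ gives the claim. ∎

The next two lemmas treat the main case. Put $C_0=2^{22}$ and assume
$$C_0L^2\le k,h\le n,\qquad \frac1n\le\varepsilon\le\min\Big\{w(k,h),\ \sqrt{kh/n}\Big\}.\tag{8}$$
Define
$$k'=\lfloor k/L\rfloor,\qquad h'=\lfloor h/L\rfloor,\qquad g=\frac{h'}{2L},\qquad \eta=\frac1{8\sqrt L}.$$

**Lemma 6.** *Under (8), there are a radius $r\ge\varepsilon$, a subspace $V_0$, mutually orthogonal subspaces $V_1,\dots,V_N\subset V_0$, and finite nonempty sets $S_1,\dots,S_N\subset P_{V_0}\Theta$ with the following properties. Write $d_j=\min\{\dim V_j,n\}$.*

1. *Each $S_j$ lies in a ball of radius $2r$.*
2. *Each $d_j$ is at least $h'/9$, and $K:=\sum_{j=1}^Nd_j\ge k'$.*
3. *For every affine subspace $A\subset V_j$ of dimension at most $d_j/2$, at most $2^{-g}|S_j|$ points $\theta\in S_j$ satisfy $\operatorname{dist}(P_{V_j}\theta,A)\le\eta r$.*

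*Proof. Choosing the scale.* Let $r_i=2^{L-i}\varepsilon$. We have $w(0,0)<r_0$ and $w(Lk',Lh')\ge r_L$. Let $i\ge1$ be the first index with $w(ik',ih')\ge r_i$, and set $r=r_i$.

Then $w((i-1)k',(i-1)h')<2r$. So there is a subspace $V_0$ of codimension at most $(i-1)k'$ such that $P_{V_0}\Theta$ is covered by at most $2^{(i-1)h'}$ balls of radius $2r$.

We claim the following.

> (∗) For every subspace $V\subset V_0$ of codimension at most $k'$ in $V_0$, one of these balls contains $2^{h'}$ points of $P_{V_0}\Theta$ whose projections onto $V$ are pairwise more than $r/2$ apart.

Otherwise, take a maximal such separated set in each ball. Their union $F$ has at most $2^{ih'}$ points, and $\Theta$ lies within $r/2$ of $F+V^\perp$. Since $\dim V^\perp\le ik'$, this contradicts $w(ik',ih')\ge r$.

*Constructing one pair.* Start from a subspace $V$ and a set $S$ given by (∗). If property 3 fails for $(S,V)$, take a violating affine subspace $A$. Replace $S$ by the points whose projections lie within $\eta r$ of $A$, and replace $V$ by the direction space of $A$. Repeat.

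Each step retains more than a fraction $2^{-g}$ of the points. By Pythagoras, it decreases each squared projected distance by at most $4\eta^2r^2$. After at most $L$ steps, there thus remain at least $2^{h'/2}$ points, and their squared projected distances exceed
$$r^2/4-4L\eta^2r^2\ge r^2/16.$$
Their projections lie in a ball of radius $2r$. Comparing volumes gives $2^{h'/2}\le17^{\dim V}$, so $\dim V\ge h'/9$.

On the other hand, $L$ steps would give $\dim V\le n2^{-L}<1$. The process therefore stops earlier, at a pair that satisfies property 3 and has $\min\{\dim V,n\}\ge h'/9$.

*Constructing all pairs.* As long as $d_1+\dots+d_{j-1}<k'$, each of these numbers is below $n$ and equals the dimension of its subspace. We may then apply (∗) to the orthogonal complement of $V_1+\dots+V_{j-1}$ in $V_0$, and obtain $(S_j,V_j)$ as above. We stop once the sum reaches $k'$. ∎

**Lemma 7.** *Under (8), $R_n^*(\Theta)\ge2^{-20}\,n\varepsilon\,L^{-5/2}$.*

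*Proof.* All arms will lie in $V_0$. We therefore work inside $V_0$ and identify each point of $S_j$ with one of its preimages in $\Theta$. Draw an index $\iota$ with probabilities $\pi_j=d_j/K$, and then draw $\theta$ uniformly from $S_\iota$.

*The arm sets.* Given the history before round $t$, let $\pi_{j,t}$ be the posterior probability of $\iota=j$. Let $m_{j,t}$ and $\Sigma_{j,t}$ be the posterior mean and covariance of $\theta$ given $\iota=j$. Gaussian likelihoods are positive, so these quantities are defined for every history. Put
$$Q_t=\sum_j(\pi_j+\pi_{j,t})\Sigma_{j,t},\qquad \lambda=\frac{2^{14}r^2}{\eta^2K},\qquad \tau=\frac{2^{-14}\varepsilon}{L^2r}\le1 .$$
Let $E_t$ be the span of $m_{1,t},\dots,m_{N,t}$ and of the eigenvectors of $Q_t$ with eigenvalue above $\lambda$. For a fixed finite $1/2$-net $\mathcal N$ of the unit sphere of $V_0$, offer
$$\mathcal A_t=\{\tau P_{E_t}^\perp u:\ u\in\mathcal N\}.$$
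Every arm is orthogonal to every $m_{j,t}$, so the learner's expected reward is zero. The optimal reward is at least $\tau\|P_{E_t}^\perp\theta\|/2$. Thus
$$\mathbb E R(n)\ge\frac\tau2\sum_{t=1}^n\mathbb E\|P_{E_t}^\perp\theta\|.\tag{9}$$

Property 1 gives $\operatorname{tr}Q_t\le8r^2$. Property 2 and $h'\ge C_0L/2$ give $N\le9K/h'\le2^{-11}\eta^2K$. Hence
$$\dim E_t\le N+8r^2/\lambda\le2^{-10}\eta^2K.\tag{10}$$

*Two information bounds.* Write $v_{j,t}=x_t^\top\Sigma_{j,t}x_t$. By construction,
$$\sum_j(\pi_j+\pi_{j,t})v_{j,t}\le\tau^2\lambda=\frac{2^{-8}\varepsilon^2}{L^3K}.$$
Using $n\varepsilon^2\le kh$, $K\ge k/(2L)$ and $g\ge h/(4L^2)$, we obtain the first inequality below. Using $\varepsilon\le1$ and $d_j\ge h'/9$, we obtain the second:
$$\sum_{t=1}^n\mathbb E\,v_{\iota,t}\le n\tau^2\lambda\le\frac g{32},\qquad v_{j,t}\le\frac{\tau^2\lambda}{\pi_j}\le\frac1{32g}.\tag{11}$$

Let $\mathcal H$ be the full history. Let $\mathbb Q$ be its law when the rewards are independent standard Gaussians, with the same learner and the same rule for the arm sets. Since $\langle x_t,m_{\iota,t}\rangle=0$, the chain rule gives
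$$\mathrm{KL}\big(\mathbb P_{\iota,\theta,\mathcal H}\,\big\|\,\mathbb P_{\iota,\theta}\otimes\mathbb Q\big)=\frac12\sum_t\mathbb E\langle x_t,\theta\rangle^2=\frac12\sum_t\mathbb E\,v_{\iota,t}\le\frac g{64}.\tag{12}$$

Much less is revealed about $\iota$ alone. Given $\iota$ and the past, $y_t$ is a standard Gaussian plus an independent variable $Z$, where $|Z|\le1$, $\mathbb EZ=0$ and $\mathbb EZ^2=v_{\iota,t}$. For an independent copy $Z'$, the $\chi^2$-divergence of this law from $N(0,1)$ is
$$\mathbb E e^{ZZ'}-1\le\mathbb E[ZZ']+\mathbb E[(ZZ')^2]=v_{\iota,t}^2 .$$
The KL divergence is at most the $\chi^2$-divergence. By the chain rule and (11),
$$\mathrm{KL}\big(\mathbb P_{\iota,\mathcal H}\,\big\|\,\pi\otimes\mathbb Q\big)\le\sum_t\mathbb E\,v_{\iota,t}^2\le32^{-2}.\tag{13}$$

*The target stays far from $E_t$.* Fix $t$. Call an index $j$ *exposed* if $\|P_{V_j}P_{E_t}\|_F^2>d_j\eta^2/128$. Orthogonality of the $V_j$ gives $\sum_j\|P_{V_j}P_{E_t}\|_F^2\le\dim E_t$. By (10), the exposed indices have $\pi$-mass at most $1/8$ for every history. Then (13) and Pinsker's inequality give
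$$\mathbb P(\iota\text{ is exposed})\le\tfrac18+\tfrac1{32}.$$

Now fix a history and an index $j$ that is not exposed. The operator $T=P_{V_j}P_{E_t}$ has at most $d_j/2$ singular values above $\eta/8$. Let $V'\subset V_j$ be the span of the corresponding left singular vectors. Since $m_{j,t}\in E_t$, every $\vartheta\in S_j$ satisfies
$$P_{V_j}(\vartheta-m_{j,t})=T(\vartheta-m_{j,t})+P_{V_j}P_{E_t}^\perp\vartheta .$$
We have $\|\vartheta-m_{j,t}\|\le4r$, so the first term on the right is within $\eta r/2$ of $V'$. If $\|P_{E_t}^\perp\vartheta\|\le\eta r/2$, then $P_{V_j}\vartheta$ is within $\eta r$ of $P_{V_j}m_{j,t}+V'$. By property 3, this happens for at most a fraction $2^{-g}$ of $S_j$.

Consequently, the event
$$\mathcal E=\{\iota\text{ is not exposed and }\|P_{E_t}^\perp\theta\|\le\eta r/2\}$$
has probability at most $2^{-g}$ under $\mathbb P_{\iota,\theta}\otimes\mathbb Q$. We apply Fano's inequality in the form $P(\mathcal E)\log(1/Q(\mathcal E))\le\mathrm{KL}(P\|Q)+\log2$. With (12) and $g\ge8$, it gives
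$$\mathbb P(\mathcal E)\le\frac{g/64+\log2}{g\log2}\le\tfrac1{32}+\tfrac18 .$$

Hence $\|P_{E_t}^\perp\theta\|>\eta r/2$ with probability at least $1/2$. By (9),
$$\mathbb E R(n)\ge n\tau\eta r/8=2^{-20}\,n\varepsilon\,L^{-5/2}.\qquad∎$$

*Proof of Theorem 2.* Let $k,h\le n$ attain $\Psi=\Psi_n(\Theta)$. If $\Psi<8C_0L^{5/2}\sqrt n$, the claim is trivial for $c\le1/(8C_0)$. Otherwise,
$$(k+1)(h+1)\ge\Psi^2/n\ge64C_0^2L^5,\qquad w(k,h)\ge\Psi/n\ge2/n .$$
Put $\varepsilon=\Psi/(2n)$ and consider three cases.

*Case $h<C_0L^2$.* Then $k+1\ge8$. Apply Lemma 5 with $\mathcal S=\Theta$, $s=1$ and $k+1$ in place of $k$. It gives
$$R_n^*(\Theta)\ge\tfrac1{16}\min\big\{n\,w(k,0),\ \sqrt{(k+1)n}\big\}\ge c\,\Psi/L .$$

*Case $k,h\ge C_0L^2$.* Since $kh\ge(k+1)(h+1)/4$, condition (8) holds, and Lemma 7 applies.

*Case $k<C_0L^2$.* Then $h+1\ge64C_0L^3$. Set $k_1=\lfloor h/(4L)\rfloor$ and $h_1=\lfloor h/2\rfloor$. Both lie between $C_0L^2$ and $n$, and $k_1h_1\ge(k+1)(h+1)/4$. Since $h_1+2Lk_1\le h$, Lemma 4 gives
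$$w(k_1,h_1)\ge w(0,h)-1/n\ge\varepsilon .$$
So (8) holds for $(k_1,h_1)$, and Lemma 7 applies again. ∎

## C Proof of Theorem 3

Put $\ell=\lceil\log_2M\rceil$. For the upper bounds, Theorem 1 shows that it suffices to bound $\Psi_n$.

*Selection.* We have $w_{\mathcal S}(k,h)\le\rho_k$, and $w_{\mathcal S}(k,h)=0$ for $h\ge\ell$. Hence $\Psi_n(\mathcal S)\le\sqrt\ell\,\Phi_{\rm sel}$.

For the lower bound, apply Lemma 5 with $s=1$ to each $k\ge8$. The terms with $k<8$ are $O(\sqrt n)$ and are absorbed by taking $c$ small.

*Convex aggregation.* Define, with a maximum over integers,
$$\Phi'=\max_{1\le s\le k}\min\big\{n\rho_{k-1}/\sqrt s,\ \sqrt{skn}\big\}.$$
Maximizing over real $s\in[1,k]$ would give exactly $\Phi_{\rm conv}$. Rounding $s$ down shows that $\Phi_{\rm conv}/\sqrt2\le\Phi'\le\Phi_{\rm conv}$.

For the lower bound, take $k\ge8$ and apply Lemma 5 with $s'=\max\{1,\lfloor s/8\rfloor\}$. This choice satisfies $8s'\le k$ and $s/16\le s'\le s$. The terms with $k<8$ are again $O(\sqrt n)$.

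For the upper bound, let $w$ denote the widths of $\operatorname{conv}\mathcal S$. By convexity, $w(k,0)\le\rho_k$. Let $W$ attain $\rho_k$. Given a convex combination $\theta$ of the sources, sample $s$ sources independently according to its weights. Their average $\bar\theta$ satisfies $\mathbb E\|P_W^\perp(\bar\theta-\theta)\|^2\le\rho_k^2/s$, and there are at most $M^s$ possible averages. Together with Lemma 4, this gives
$$w(k,s\ell)\le\frac{\rho_k}{\sqrt s},\qquad w(0,s\ell')\le\frac{\rho_s}{\sqrt s}+\frac1n,\qquad\text{where }\ell'=\ell+2L .$$

Fix $(k,h)$ and put $s=\max\{1,\lfloor h/\ell'\rfloor\}$, so that $h+1\le2s\ell'$.

- If $s\le k+1$, then $w(k,h)\le\rho_k/\sqrt s$. The $(k,h)$ term of (2) is at most $\sqrt{2\ell'}\,\Phi'$.
- If $s>k+1$, then $h\ge s\ell'$. That term is at most $\min\{n\rho_{s-1}/\sqrt s+1,\ \sqrt{2\ell'}\,s\sqrt n\}\le\sqrt{2\ell'}\,\Phi'+1$.

Hence $\Psi_n(\operatorname{conv}\mathcal S)\le\sqrt{2\ell'}\,\Phi_{\rm conv}+1$. ∎

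## D Proof of Theorem 4

We use two elementary bounds. If $\Theta$ spans $D_0$ dimensions and has a $1/n$-net of at most $2^{h_0}$ points, then (2) gives
$$\Psi_n(\Theta)\le\max\big\{1,\ \sqrt{D_0h_0n}\big\}.\tag{14}$$

Next, suppose $\Theta$ contains a $D$-dimensional ball of radius $u$, and take $k=h=\lfloor D/2\rfloor$. For any $W$ of dimension at most $k$, the direction space of the ball meets $W^\perp$ in dimension at least $D-k\ge\max\{h,1\}$. Projecting onto this intersection and comparing volumes gives $w(k,h)\ge u/2$. Thus
$$\Psi_n(\Theta)\ge\tfrac12\min\{nu,\ D\sqrt n\}.\tag{15}$$

*(a)* For the upper bound, run Algorithm 1 with library $\Theta$ or with library $\mathbb B$, whichever has the better guarantee. By (14), $\Psi_n(\mathbb B)\le d\sqrt{2Ln}$.

For the lower bound, note that $\Theta_U$ contains $\Theta$. For any $\theta_0\in\Theta$, it also contains the ball of radius $U/2$ centered at $(1-U/2)\theta_0$. Since $\Psi_n$ is monotone under inclusion, (15) and Theorem 2 give the claim.

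*(b)* Put $\bar k=\lfloor k/2\rfloor$ and $\bar h=\lfloor h/2\rfloor$. Adding the two subspaces and the two sets of centers gives
$$w_{\Theta_1+\Theta_2}(k,h)\le w_{\Theta_1}(\bar k,\bar h)+w_{\Theta_2}(\bar k,\bar h).$$
The claim follows from $(k+1)(h+1)\le4(\bar k+1)(\bar h+1)$. ∎

## E Calculations for the Examples

*Orthonormal sources.* An affine subspace of dimension $k-1$ lies in a linear subspace of dimension $k$. Hence $\rho_{k-1}^2\ge1-k/M$, while $\rho_{M-1}=0$. The first two rows of the table follow from Theorem 3. The third follows from (14) and (15).

*Correlated sources.* Substitute $\rho_{k-1}\asymp k^{-a}$ in Theorem 3. The maximizing index is $k\asymp n^{1/(1+2a)}$, except for convex aggregation with $a>1/2$, where it is $k\asymp n^{1/(3+2a)}$.

*Shared directions.* The upper bound follows from Theorem 4(b) and (14). The lower bound holds because the library contains both the sources and a $D$-dimensional ball of radius $1/2$.

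*Separate directions.* The upper bound is (14), with $D_0=MD$ and a net of at most $M(3n)^D$ points.

For the lower bound, let $\dim W\le MD/8$. One of the $M$ subspaces, say $V$, satisfies $\|P_WP_V\|_F^2\le D/8$. So $\|P_W^\perp v\|\ge\|v\|/2$ on a subspace of $V$ of dimension at least $D/2$. Hence $P_W^\perp\Theta$ contains a ball of that dimension and radius $1/2$. Comparing volumes gives $w(\lfloor MD/8\rfloor,\lfloor D/2\rfloor)\ge1/4$.

*Low-rank models.* Matrices supported on disjoint groups of $q$ rows form $\lfloor m/q\rfloor$ orthogonal subspaces of dimension $mq$. The previous example then gives the lower bound. The upper bound is (14) with $D_0=m^2$. Indeed, the matrices of rank at most $q$ and unit Frobenius norm have a $\delta$-net of size $(9/\delta)^{(2m+1)q}$ [5], and discretizing the norm gives $h_0=O(mq\log n)$.
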